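# A Short Proof of the Joint Null Limit of Powered Score Statistics under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive sum of powered score test for high-dimensional generalized linear models (GLMs) rests on a theorem of Wu, Xu and Pan (2019). For sub-Gaussian, exponentially mixing scores with a well-conditioned covariance matrix, the power sums have a normal limit, the maximum has a Gumbel limit, and the two limits are independent. We derive all three statements from one Taylor expansion on blocks of coordinates. We then show directly that, under their further conditions, including $p=o(n^2)$, estimating a nuisance parameter of fixed dimension leaves the limit unchanged. This step requires a specification of the response family, which the original statement omits. We allow the five classical families with any null value, and any fixed exponential family when the null linear predictor is bounded.

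*Key words and phrases:* Adaptive tests, Asymptotic independence, Hybrid characteristic function, Nuisance parameters, Strong mixing

## 1. Introduction

Tests of a high-dimensional coefficient vector in a GLM are commonly built from the score vector. A sum of squared scores is suited to many weak signals, and the largest score to a few strong ones. The adaptive sum of powered score test (Pan et al., 2014) combines several powers, so its calibration requires their joint null distribution. Wu, Xu and Pan (2019), hereafter WXP, obtained this distribution with a known null mean (their Theorem 1) and with an estimated nuisance parameter (their Theorem 2, the main result).

Results of this kind are usually proved in three stages: a central limit theorem, an extreme value theorem, and an argument for independence. Here the three stages become one calculation. On a short block of coordinates, the characteristic function of the sum, restricted to the event that no score is large, is approximately
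$$1-\tfrac12(\text{variance})-(\text{expected number of large scores}).$$
Multiplying over blocks gives the normal factor and the Gumbel factor together. The nuisance parameter is then removed by a first-order expansion whose random linear term is controlled by counting pairings.

We need no asymptotic formulas for means or covariances, no multivariate Gaussian approximation, and no inclusion–exclusion. The only substantial results quoted are the covariance inequality for mixing variables and Cramér's theorem for a scalar i.i.d. sum.

Theorem 1 is proved under weaker assumptions than in WXP. Theorem 2 is proved under their assumptions, with the response family specified in condition C0. That condition covers every null value for the classical families, and every fixed exponential family for the hypothesis $\beta=0$. It excludes a nonclassical family combined with an unbounded null linear predictor. If WXP's statement is read as including that case, ours is narrower in this respect.

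Section 2 sets up the problem and reviews earlier arguments. Section 3 states the results, and Section 4 discusses the assumptions. Complete proofs follow in the Supplementary Material.

## 2. Some Existing Proofs

Let $(Y_i,X_i,Z_i)$, $1\le i\le n$, be i.i.d., with $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and
$$E(Y_i\mid X_i,Z_i)=h(X_i^\top\beta+Z_i^\top\alpha),\tag{2.1}$$
where $h$ is the inverse canonical link. We work throughout under $H_0:\beta=\beta_0$, with $n,p\to\infty$ and $\alpha$ fixed. Put
$$\theta_i=X_i^\top\beta_0+Z_i^\top\alpha,\qquad \mu_{0i}=h(\theta_i),\qquad \epsilon_i=Y_i-\mu_{0i},\qquad w_i=E(\epsilon_i^2\mid X_i,Z_i).$$
The scores $S_{ij}=\epsilon_iX_{ij}$ have covariance matrix $\Sigma=(\sigma_{jk})$. We drop the index $i$ for a generic observation. With $T_j=n^{-1/2}\sum_iS_{ij}$, the statistics are
$$L(\gamma,\mu_0)=n^{-\gamma/2}\sum_{j=1}^pT_j^\gamma,\qquad L(\infty,\mu_0)=\max_{j\le p}T_j^2/\sigma_{jj},$$
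where $\gamma$ ranges over a fixed finite set $\Gamma'$ of positive integers. Replacing $\alpha$ in $\mu_{0i}$ by its null maximum likelihood estimator $\hat\alpha$ gives $\hat\mu_{0i}$, $\hat T_j$ and $L(\cdot,\hat\mu_0)$.

As in WXP, $\mu(\gamma)$ and $\sigma^2(\gamma)$ are the exact mean and variance of $L(\gamma,\mu_0)$, and $R$ is the correlation matrix of these statistics. Since $R$ depends on $n$, a limit $N(0,R)$ is understood along every subsequence on which $R$ converges.

WXP first expand the moments of the power sums (their Propositions 1–3). They take their conditions for the maximum from Cai, Liu and Xia (2014), and describe their proofs as similar to those of Xu et al. (2016), with further work for the nuisance parameter. As Feng et al. (2024) note, the independence step in this line of work goes back to Hsing (1995). This account is based on WXP's main text; we have not consulted their online supplement.

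Later results concern other settings: U-statistics (He et al., 2021), Gaussian coordinates (Feng et al., 2024), and even powers in linear factor models (Zhao, Ma and Feng, 2026). Shi (2026) distills many such proofs into a Bonferroni principle. It requires control of joint exceedances of every fixed order, and the limit of the sum must be supplied separately. Our argument needs only single and pairwise exceedances, and it produces the limit of the sum as well.

**Remark 1.** Restricting a characteristic function to an event on the maximum is the *hybrid characteristic function* of Chow and Teugels (1979). Anderson and Turkman (1991) extended their independence result to stationary mixing sequences, and Matsui, Mikosch and Wintenberger (2023) apply the transform to heavy-tailed time series. Proposition 1 is a triangular-array version of this method, using Bernstein's blocks and a form of Leadbetter's condition $D'$. The variance bound in Proposition 2 uses Hoeffding's projection. These devices are classical. Our contribution is the short route through them and the treatment of $\hat\alpha$.

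## 3. New Proof

We write $\|\cdot\|_r$ for the $L^r$ norm and $|\cdot|$ for Euclidean length. Positive constants $c,C,C_r$ may change from line to line and do not depend on $n$ or on the coordinate. The labels C1–C9 are those of WXP.

### 3.1 The Limit Without Nuisance Parameters

**C1.** The eigenvalues of $\Sigma$ lie in $[B^{-1},B]$, and its off-diagonal correlations are at most $\varrho<1$ in absolute value.

**C2.** The columns $(S_{1j},\dots,S_{nj})$, $j\le p$, are strongly mixing with coefficients at most $M\delta^s$, where $0<\delta<1$. That is, $|P(E_1\cap E_2)-P(E_1)P(E_2)|\le M\delta^s$ whenever $E_1$ depends on columns $j\le t$ and $E_2$ on columns $j\ge t+s$.

**C5.** $E\exp(\eta S_{j}^2/\sigma_{jj})\le K$ for all $j$, with constants $\eta,K>0$.

WXP also assume $ES_j^3=0$ (C3) and $\log p=o(n^{1/4})$ (C4). We omit C3 and weaken C4.

**PROPOSITION 1.** *Assume C2. Let $\xi_j\in\mathbb R$ and $I_j\in\{0,1\}$ be functions of column $j$ such that, for some $\kappa>0$,*
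$$E\xi_j=0,\qquad\|\xi_j\|_3\le Cp^{-1/2},\qquad EI_j\le C/p,\qquad EI_jI_k\le Cp^{-1-\kappa}\quad(j\ne k).$$
*Then*
$$E\Big\{e^{\mathrm i\sum_j\xi_j}\prod_j(1-I_j)\Big\}=\exp\Big\{-\tfrac12\operatorname{var}\Big(\sum_j\xi_j\Big)-\sum_jEI_j\Big\}+o(1).\tag{3.1}$$

Let $a_p=2\log p-\log\log p$. The next result checks these hypotheses for our statistics.

**PROPOSITION 2.** *Assume C1, C5 and $\log p=o(n^{1/3})$.*

*(i) For each $\gamma\in\Gamma'$, $n^\gamma\sigma^2(\gamma)\ge cp$ for large $n$.*

*(ii) Fix $x\in\mathbb R$ and let $I_j=1\{T_j^2/\sigma_{jj}>a_p+x\}$. Then $pEI_j\to\pi^{-1/2}e^{-x/2}$ uniformly in $j$, and $\max_{j\ne k}EI_jI_k\le Cp^{-1-\kappa}$ for some $\kappa>0$.*

**THEOREM 1.** *Assume $H_0$, C1, C2, C5 and $\log p=o(n^{1/3})$. Then:*

*(i) $[\{L(\gamma,\mu_0)-\mu(\gamma)\}/\sigma(\gamma)]_{\gamma\in\Gamma'}$ converges weakly to $N(0,R)$.*

*(ii) $P\{L(\infty,\mu_0)-a_p\le x\}\to G(x)=\exp(-\pi^{-1/2}e^{-x/2})$ for every $x$.*

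*(iii) The quantities in (i) and (ii) converge jointly to the product of these two laws.*

### 3.2 The Limit With Nuisance Parameters

WXP add four conditions.

**C6.** The dimension $q$ is fixed and $Z$ is bounded. We have $E(X_j\mid Z)=0$ for $j$ outside a set $P_0$ whose size is at most a small power of $p$. The estimator $\hat\alpha$ is $\sqrt n$-consistent and asymptotically normal.

**C7.** $0<K_1<E(\epsilon^2\mid Z)<K_2$ and $E(\epsilon\mid X,Z)=0$.

**C8.** $p=o(n^2)$.

**C9.** Given $Z_1,\dots,Z_n$, the columns $(X_{1j},\dots,X_{nj})$ are strongly mixing with coefficients at most $M\delta^s$.

We specify the model as follows.

**C0.** Given $(X,Z)$, the response follows a fixed exponential family with canonical link and dispersion $\phi$, so that $w=\phi h'(\theta)$. At least one of the following holds:

- the family is classical, that is, normal, binomial, Poisson, gamma or inverse Gaussian (McCullagh and Nelder, 1989);
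- $X^\top\beta_0$ is uniformly bounded, as it is when $\beta_0=0$.

Let $A_j=E\{h'(\theta)X_jZ\}\in\mathbb R^q$. Two properties suffice to remove the nuisance parameter:
$$\sup_{|t|\le1}\{|h'(\theta+t)|+|h''(\theta+t)|\}\le C\sqrt w\quad\text{a.s.},\tag{3.2}$$
$$\sum_{j=1}^p|A_j|=o(\sqrt p).\tag{3.3}$$

**PROPOSITION 3.** *Assume $H_0$, C1, C5, C8, (3.2) and (3.3). Suppose that $q$ is fixed, $Z$ is bounded, $\sqrt n(\hat\alpha-\alpha)=O_P(1)$ and $L(\infty,\mu_0)-a_p=O_P(1)$. Then, for $\gamma\in\Gamma'$,*
$$L(\gamma,\hat\mu_0)-L(\gamma,\mu_0)=o_P\{\sigma(\gamma)\},\qquad L(\infty,\hat\mu_0)-L(\infty,\mu_0)=o_P(1).$$

**PROPOSITION 4.** *Under $H_0$, conditions C0–C2, C5–C7 and C9 imply (3.2) and (3.3).*

**THEOREM 2.** *Assume $H_0$, C0–C2 and C5–C9. Then conclusions (i)–(iii) of Theorem 1 hold with $\hat\mu_0$ in place of $\mu_0$, and with the same $\mu(\gamma)$, $\sigma(\gamma)$ and $R$.*

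**Remark 2.** From the size restriction in C6 we use only $|P_0|=o(p)$. When $\beta_0=0$, Proposition 4 takes a few lines, and neither C9 nor the bounds in C7 are used.

## 4. Discussion

Condition C2 is restrictive, because all scores of one observation share the factor $\epsilon$. If $\epsilon,X_1,\dots,X_p$ are independent, then $\operatorname{cov}(S_j^2,S_k^2)=\operatorname{var}(\epsilon^2)EX_j^2EX_k^2$ for $j\ne k$, which does not decay unless $|\epsilon|$ is constant. C2 does hold for a Bernoulli$(1/2)$ response with independent symmetric covariates. We inherit this limitation from the original theorem. Proposition 3 assumes no mixing, so it remains available under other dependence conditions.

Some condition on the response beyond (2.1) and C1–C9 is necessary, as the following example shows. Take $p=n$, $q=1$, the identity link, $\alpha=0$, $\beta_0=0$, and the least squares estimator. Let $f_0,\dots,f_p$ be independent random signs, and put $f=(f_1,\dots,f_p)$,
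$$F=p^{-1/2}\sum_{j\ge1}f_j,\qquad Z=\operatorname{sign}(F)+p^{-1}\sum_{j\ge1}2^{-j}f_j,\qquad\operatorname{sign}(0)=1.$$
Thus $Z$ determines $f$. Independently, with probability $\omega=2^{-p}/n$, set $(X,Y)=(-f(1-\omega)/\omega,\,0)$. Otherwise set $(X,Y)=(f,f_0)$.

Then $E(X\mid Z)=0$, $E(Y\mid X,Z)=0$ and $\Sigma=(1-\omega)I$. Outside an event of probability at most $2^{-p}$, the scores coincide with an array of independent signs and each $X_i$ with a function of $Z_i$. Hence C2 and C9 hold with $M=3$ and $\delta=1/2$, and the rest of C1–C9 is immediate. However, $E(FZ)\to\sqrt{2/\pi}$ and $EZ^2\to1$, so
$$L(1,\hat\mu_0)/\sigma(1)=n^{-1/2}\sum_if_{0i}\big(F_i-\sqrt{2/\pi}\,Z_i\big)+o_P(1)\Rightarrow N(0,1-2/\pi).$$
This response is not of exponential-family form. The example therefore does not decide the case of a nonclassical exponential family with unbounded $X^\top\beta_0$, about which we make no claim.

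## Supplementary Material

We use three standard facts.

**(F1)** If complex variables $U,V$ are measurable with respect to two $\sigma$-fields with mixing coefficient $a$, and $2<r\le\infty$, then $|EUV-EU\,EV|\le32a^{1-2/r}\|U\|_r\|V\|_r$ (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2, applied to real and imaginary parts).

**(F2)** If $\zeta_i$ are i.i.d. with mean 0, variance 1 and $Ee^{|\zeta_1|}\le C$, then
$$P\Big(n^{-1/2}\sum_i\zeta_i>y\Big)=\{1-\Phi(y)\}\big[1+O\{(1+y^3)/\sqrt n\}\big],\qquad0\le y\le cn^{1/6},$$
with constants depending only on $C$. This is Cramér's theorem; see Chen, Fang and Shao (2013, equation (1.1) and Proposition 4.6).

**(F3)** For centered i.i.d. $\zeta_i$ and $r\ge2$, $\|n^{-1/2}\sum_i\zeta_i\|_r\le C_r\|\zeta_1\|_r$ (the Marcinkiewicz–Zygmund inequality). In particular, C1 and C5 give $\|T_j\|_r\le C_r$.

### S1. Proofs for Section 3.1

**Proof of Proposition 1.** By (F1),
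$$|E\xi_j\xi_k|\le Cp^{-1}\delta^{|j-k|/3},\qquad\text{so}\qquad E\Big(\sum_{j\in J}\xi_j\Big)^2\le C|J|/p\quad\text{for every set }J.\tag{S.1}$$
Let $m=\lceil\log^2p\rceil$. Cut $\{1,\dots,p\}$ alternately into blocks of length $m^2$ and gaps of length $m$, allowing the last piece to be shorter. The gaps contain at most $p/m$ indices. By (S.1) and $EI_j\le C/p$, setting $\xi_j=I_j=0$ on the gaps changes each side of (3.1) by $O(m^{-1/2})$. We do so.

For a block $b$, put $\Xi_b=\sum_{j\in b}\xi_j$, $N_b=\sum_{j\in b}I_j$ and $F_b=e^{\mathrm i\Xi_b}1\{N_b=0\}$. Taylor's formula and the identity
$$F_b=e^{\mathrm i\Xi_b}-1\{N_b\ge1\}-(e^{\mathrm i\Xi_b}-1)1\{N_b\ge1\}$$
give
$$\big|F_b-(1+\mathrm i\Xi_b-\tfrac12\Xi_b^2-N_b)\big|\le|\Xi_b|^3+|\Xi_b|N_b+N_b(N_b-1).$$
We have $\|\Xi_b\|_3\le Cm^2p^{-1/2}$ and $\|N_b\|_{3/2}\le Cm^2p^{-2/3}$. The right side therefore has expectation at most
$$C(m^6p^{-3/2}+m^4p^{-7/6}+m^4p^{-1-\kappa})=o(1/p).$$
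Since $c_b=\frac12E\Xi_b^2+EN_b\le Cm^2/p$, it follows that $EF_b=e^{-c_b}+o(1/p)$ uniformly in $b$.

There are at most $p$ blocks, and all factors have modulus at most one. Splitting off one block at a time by (F1) with $r=\infty$ gives
$$E\prod_bF_b=\prod_bEF_b+O(p\delta^m)=\exp\Big(-\sum_bc_b\Big)+o(1).$$
Finally, (S.1) gives $\sum_bE\Xi_b^2=\operatorname{var}(\sum_j\xi_j)+O(p\delta^{m/3})$. This proves (3.1). ∎

**Proof of Proposition 2.** (i) Expand $\sum_jT_j^\gamma$, and let $H$ be the part involving $\gamma$ distinct observations:
$$H=n^{-\gamma/2}\sum_j\ \sum_{i_1,\dots,i_\gamma\text{ distinct}}S_{i_1j}\cdots S_{i_\gamma j}.$$
Every other monomial involves fewer observations. By independence and centering it is orthogonal to $H$, as are the constants. Hence
$$n^\gamma\sigma^2(\gamma)\ge EH^2=\gamma!\,\frac{n(n-1)\cdots(n-\gamma+1)}{n^\gamma}\sum_{j,k}\sigma_{jk}^\gamma.$$
The matrix $(\sigma_{jk}^\gamma)$ is a principal submatrix of $\Sigma^{\otimes\gamma}$, so its eigenvalues are at least $B^{-\gamma}$. The last sum is therefore at least $B^{-\gamma}p$.

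(ii) Let $u=(a_p+x)^{1/2}=o(n^{1/6})$ and $T_j^*=T_j/\sqrt{\sigma_{jj}}$. By (F2), uniformly in $j$,
$$EI_j\sim2\{1-\Phi(u)\}\sim\frac{2e^{-u^2/2}}{u\sqrt{2\pi}}\sim\frac{e^{-x/2}}{p\sqrt\pi}.$$
If $I_jI_k=1$, then $|T_j^*\pm T_k^*|>2u$ for one choice of sign. Each of $T_j^*\pm T_k^*$ is a normalized i.i.d. sum with variance in $[2-2\varrho,2+2\varrho]$. By C5, its standardized summands satisfy the hypothesis of (F2) uniformly. Applying (F2) at $y=u\sqrt{2/(1+\varrho)}$ gives
$$EI_jI_k\le Ce^{-u^2/(1+\varrho)}=p^{-2/(1+\varrho)+o(1)},$$
and $2/(1+\varrho)>1$. ∎

**Proof of Theorem 1.** Let $\mathcal L$ be the vector in (i). Fix $t\in\mathbb R^{\Gamma'}$ and $x\in\mathbb R$. Take $I_j$ as in Proposition 2, and put
$$\xi_j=\sum_{\gamma\in\Gamma'}t_\gamma\frac{T_j^\gamma-ET_j^\gamma}{n^{\gamma/2}\sigma(\gamma)}.$$
By Proposition 2 and (F3), Proposition 1 applies and yields
$$E\big[e^{\mathrm it^\top\mathcal L}\,1\{L(\infty,\mu_0)-a_p\le x\}\big]=e^{-t^\top Rt/2}\,G(x)+o(1).$$
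By Lévy's continuity theorem for finite measures, $P\{\mathcal L\in\cdot\,,\ L(\infty,\mu_0)-a_p\le x\}$ converges weakly to $G(x)N(0,R)$ for each $x$. This is (iii), which contains (i) and (ii). ∎

### S2. Proofs for Section 3.2

Put $\tilde X_i=\sqrt{w_i}\,X_i$. Since $\tilde X_{ij}\tilde X_{ik}=E(S_{ij}S_{ik}\mid X_i,Z_i)$, we have $E\tilde X_i\tilde X_i^\top=\Sigma$, and Jensen's inequality gives $\|\tilde X_{ij}\|_r\le C_r$. Define
$$V_j=n^{-1/2}\sum_i\{h'(\theta_i)X_{ij}Z_i-A_j\}\in\mathbb R^q.$$
For $l\le q$, let $\Omega^{(l)}$ be the covariance matrix of the $l$th components of $V_1,\dots,V_p$.

Under (3.2), the vector $h'(\theta_i)Z_{il}X_i$ is a bounded scalar multiple of $\tilde X_i$. Its second moment matrix is thus at most $C\Sigma$, which bounds both its mean and its covariance. Together with (F3), this gives
$$\sum_j|A_j|^2\le C,\qquad\lambda_{\max}(\Omega^{(l)})\le C,\qquad\|V_j\|_r\le C_r.\tag{S.2}$$

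**Proof of Proposition 3.** *Expansion.* Let $\Delta=\sqrt n(\hat\alpha-\alpha)$. By tightness, it suffices to argue on the event $|\Delta|\le C$ for an arbitrary fixed $C$. There, for large $n$, (3.2) gives
$$\hat\mu_{0i}-\mu_{0i}=n^{-1/2}h'(\theta_i)Z_i^\top\Delta+n^{-1}c_i\sqrt{w_i},$$
with random $c_i$ satisfying $|c_i|\le C$. Consequently
$$D_j:=T_j-\hat T_j=A_j^\top\Delta+n^{-1/2}V_j^\top\Delta+\tau_j,\qquad\tau_j=n^{-3/2}\sum_ic_i\tilde X_{ij}.\tag{S.3}$$
Now $\sum_j\tau_j^2\le Cn^{-3}\sum_{i,i'}|\tilde X_i^\top\tilde X_{i'}|$, and this bound has expectation at most
$$Cn^{-3}\{n\operatorname{tr}\Sigma+n^2(\operatorname{tr}\Sigma^2)^{1/2}\}\le C(p/n^2+\sqrt p/n).$$
By C8,
$$\sum_j\tau_j^2=o_P(1).\tag{S.4}$$

*The linear term.* Fix $l\le q$ and put $d=\gamma-1$. The moment $E(T_j^dT_k^dV_{jl}V_{kl})$ equals $n^{-d-1}$ times a sum over all assignments of observations to its $2d+2$ factors. Each term is bounded, and it vanishes if some observation is used exactly once.

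Only $O(n^d)$ assignments use at most $d$ observations. Every other nonzero term uses $d+1$ observations twice each. Since $E(\epsilon\mid X,Z)=0$, a summand of any $T$ is uncorrelated with a summand of any $V$. In such a term the two $V$ factors must therefore be paired, which produces the factor $\Omega^{(l)}_{jk}$. Thus
$$|E(T_j^dT_k^dV_{jl}V_{kl})|\le C(|\Omega^{(l)}_{jk}|+n^{-1}).$$
By Cauchy–Schwarz and (S.2), $\sum_{j,k}|\Omega^{(l)}_{jk}|\le Cp^{3/2}$. Hence, by C8,
$$E\Big|n^{-1/2}\sum_jT_j^{\gamma-1}V_j\Big|^2\le C(p^{3/2}/n+p^2/n^2)=o(p).\tag{S.5}$$

*Power sums.* We have $|A_j|\le C$, and by (S.4) we may assume $\max_j|\tau_j|\le1$. Then $|D_j|^k\le C(|A_j|+|\tau_j|+n^{-1}|V_j|^k)$ for $2\le k\le\gamma$. The binomial theorem and (S.3) give
$$\Big|\sum_j(\hat T_j^\gamma-T_j^\gamma)\Big|\le C\Big|n^{-1/2}\sum_jT_j^{\gamma-1}V_j\Big|+C\sum_j(1+|T_j|)^\gamma\Big\{|A_j|+|\tau_j|+\frac{(1+|V_j|)^\gamma}n\Big\}.$$
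The first term is $o_P(\sqrt p)$ by (S.5). The three parts of the second are, respectively,
$$O_P\Big(\sum_j|A_j|\Big),\qquad O_P(\sqrt p)\Big(\sum_j\tau_j^2\Big)^{1/2},\qquad O_P(p/n).$$
Each is $o_P(\sqrt p)$, by (3.3), (S.4) and C8. Proposition 2(i) now gives the first assertion.

*Maximum.* Bounded eighth moments show that $\max_j|V_j|$ and $\max_jn^{-1}\sum_i|\tilde X_{ij}|$ are $O_P(p^{1/8})$. By (S.3) and C8,
$$\max_j|D_j-A_j^\top\Delta|=O_P(n^{-1/2}p^{1/8})=O_P(p^{-1/8}).$$
Let $J=\{j:|A_j|>1/\log p\}$. By (S.2), $|J|\le C\log^2p$. Eighth moments again give
$$\max_{j\in J}(|T_j|+|\hat T_j|)=O_P(\log^{1/4}p),\qquad\text{while}\qquad\max_{j\notin J}|D_j|=O_P(1/\log p).$$
Since $L(\infty,\mu_0)/\log p\to2$ in probability, both maxima are attained outside $J$ with probability tending to one. Their square roots then differ by $O_P(1/\log p)$, so the maxima differ by $O_P(\log^{-1/2}p)$. ∎

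**Proof of Proposition 4.** Since $X_1\ne0$ with positive probability, C5 shows that some member of the response family has $Ee^{c\epsilon^2}<\infty$. This rules out the Poisson, gamma and inverse Gaussian families. For any family, it also makes the moment generating function finite everywhere, so $h$ is smooth on $\mathbb R$ with $h'>0$.

If $\theta$ is bounded, (3.2) follows by continuity. In the normal family, $h'=1$ and $h''=0$. In the binomial family with $\nu$ trials, $w=h'(\theta)\le\nu e^{-|\theta|}$ and $|h''|\le h'$, so $h'(\theta+t)\le e^{|t|}w$. Thus (3.2) holds in all cases, and $w\le C$.

By (S.2), $\sum_{j\in P_0}|A_j|\le C|P_0|^{1/2}=o(\sqrt p)$. By Cauchy–Schwarz, it remains to show that
$$\sum_{j\notin P_0}|A_j|^2\to0.\tag{S.6}$$
If $\beta_0=0$ or the family is normal, then $h'(\theta)$ is a function of $Z$, and every term in (S.6) is zero by C6. *This completes the proof in those cases.* The remaining cases take two more steps.

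*Step 1: moments of $X$.* Let $\Lambda=\max_j\|X_j\|_4$. Apply (F1) with $r=4$ conditionally on $Z$, using C9, and take expectations. This gives
$$E\operatorname{var}(v^\top X\mid Z)\le C\Lambda^2|v|^2,\qquad v\in\mathbb R^p.\tag{S.7}$$
We claim that $\Lambda\le C$. If $\theta$ is bounded, then $w\ge c$, and the claim follows from $\|\tilde X_j\|_4\le C$.

Otherwise the family is binomial. Since $w\theta^2\le C$, C1 gives $|\beta_0|^2\le B\,E\{w(X^\top\beta_0)^2\}\le C$. One of the outcomes $0$ and $\nu$ lies at distance at least $1/2$ from the mean, and each has conditional probability at least $2^{-\nu}e^{-\nu|\theta|}$. So C5 gives $E\exp(cX_j^2-\nu|\theta|)\le C$, and hence
$$X_j^2\le C|\theta|+\zeta_j\quad\text{for some }\zeta_j\ge0\text{ with }\|\zeta_j\|_2\le C.$$
Summing over $j$ and using $|\theta|\le C(1+|X|)$ shows that $\|\theta\|_2<\infty$. The display also gives $\Lambda^2\le C(1+\|\theta\|_2)$.

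By C7, $K_1<\nu E(e^{-|\theta|}\mid Z)$, so $P(|\theta|\le C\mid Z)\ge c$. Chebyshev's inequality then yields $E(\theta^2\mid Z)\le C+C\operatorname{var}(\theta\mid Z)$. With (S.7), we get $\|\theta\|_2^2\le C+C\Lambda^2\le C(1+\|\theta\|_2)$. Thus $\|\theta\|_2$ and $\Lambda$ are bounded.

*Step 2: $w$ is nearly a function of $Z$.* Put
$$Q=p^{-1}\sum_jX_j^2,\qquad\bar Q=E(Q\mid Z),\qquad\bar w=E(w\mid Z),\qquad s=p^{-1}\operatorname{tr}\Sigma\ge B^{-1}.$$
By C2 and (F1), $\epsilon^2Q=p^{-1}\sum_jS_j^2$ has mean $s$ and variance $O(1/p)$. Conditioning on $(X,Z)$ gives $\|s-wQ\|_1\to0$.

Truncating each $X_j^2$ at $p^{1/4}$ changes $Q$ by $O(p^{-1/4})$ in $L^1$, because $\Lambda\le C$. By C9 and (F1), the truncated average has conditional variance $O(p^{-1/2})$. Thus $\|Q-\bar Q\|_1\to0$.

It follows that $\|s-w\bar Q\|_1\to0$ and, on conditioning on $Z$, that $\|s-\bar w\bar Q\|_1\to0$. The identity
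$$s(w-\bar w)=w(s-\bar w\bar Q)-\bar w(s-w\bar Q)$$
shows that $w-\bar w\to0$ in $L^1$. Since $w$ is bounded, the convergence also holds in $L^2$.

Finally, let $v$ be a unit vector supported outside $P_0$. Then $E(v^\top X\mid Z)=0$ by C6, and $\|v^\top X\|_2\le C$ by (S.7). Therefore
$$\phi\,\Big|\sum_jv_jA_j\Big|=\big|E\{(w-\bar w)(v^\top X)Z\}\big|\le C\|w-\bar w\|_2\to0,$$
uniformly in $v$. As $q$ is fixed, this is (S.6). ∎

**Proof of Theorem 2.** C8 implies $\log p=o(n^{1/3})$, so Theorem 1 applies to the true null mean. By Proposition 4, the hypotheses of Proposition 3 then hold. Slutsky's theorem transfers the joint limit from $\mu_0$ to $\hat\mu_0$. ∎
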